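# Random Walk Centrality Separates All Nodes of Almost Every Graph with Bounded Degrees at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk centrality (RWC), the expected time for a stationary random walk to reach a node, is valued for its power to tell nodes apart. We prove that it has this power on sparse random graphs. Fix $\Delta\ge3$ and any sequence of $n$ degrees between $3$ and $\Delta$ with even sum. With high probability, a uniformly random simple graph with these degrees has $n$ distinct RWC values, and any two differ by at least $n^{-3}/\mathrm{polylog}(n)$. For random $d$-regular graphs with fixed $d\ge3$, the smallest difference is $n^{-2}$ up to polylogarithmic factors. On these regular graphs, the relative accuracy that guarantees the whole ranking is $n^{-3}$, and the accuracy that guarantees Kendall correlation near one is $n^{-1}$, again up to polylogarithmic factors. The proof uses chains of edge switchings that perturb a centrality value at a prescribed polynomial scale.

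**Index Terms:** random walk centrality, discriminating power, random regular graph, switching, anti-concentration.

## I. Introduction

A centrality measure ranks the nodes of a network only to the extent that it gives them different values. This ability is called discriminating power [4]–[6], and it is a main reason for using random walk centrality [2]. Liu, Xie, Zehmakan and Zhang [1] cite it to motivate their fast approximation algorithms, which they evaluate by relative error and by Kendall rank correlation.

Two questions underlie that work. Does RWC separate the nodes of a typical sparse graph? If so, how accurately must it be computed to reveal the ranking? No worst-case answer is possible, because all nodes of a vertex-transitive graph tie. Random regular graphs are the natural test. Degree, eigenvector, Katz and PageRank centralities are constant on them, and almost all nodes have identical neighborhoods.

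The difficulty is quantitative. To exclude every tie by a union bound, a given pair must tie with probability $o(n^{-2})$. Yet RWC is a nonlinear function of the whole graph, and the degree constraints leave no independent edges to resample. We overcome this for all bounded degree sequences of minimum degree at least three. Our contributions are as follows, and each holds with high probability.

- For every such degree sequence, all RWC values are distinct, with gaps at least $n^{-3}/\mathrm{polylog}(n)$ (Theorem V.2).
- For random $d$-regular graphs with fixed $d\ge3$, the smallest gap is $n^{-2}$ up to polylogarithmic factors. Almost all values nevertheless lie within $\mathrm{polylog}(n)$ of $\frac{d-1}{d-2}n$ (Theorem V.3).
- On those regular graphs we determine the accuracy needed for ranking, up to polylogarithmic factors, and show that subgraph centrality also separates all nodes (Corollaries V.4 and V.5).

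The main idea is to splice random walks together by switchings. A closed walk that uses every switching of such a chain has a tiny weight, which can be tuned through the lengths of the spliced walks. A mixed difference isolates this weight from all larger effects. This forces the characteristic function of RWC to decay over a polynomial range of frequencies.

**Roadmap.** Section II gives definitions, and Section III expresses RWC through closed walks. Section IV proves the decay of the characteristic function. Section V derives the separation theorems. Related work is discussed in Section VI.

## II. Preliminaries

### A. Notations

Throughout, $\Delta\ge3$ is fixed, $n$ is large, and $T=\lceil\log^2n\rceil$. The letters $c,C$ denote positive constants that depend only on $\Delta$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one, uniformly in the degree sequence. A ball is an induced subgraph. For a vector $\theta$, $\|\theta\|$ is the maximum norm.

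For a function $R$ on $\{0,1\}^N$, let $\|R\|_1$ be the sum of the absolute values of its multilinear coefficients. This norm is submultiplicative and does not increase when variables are fixed.

### B. Random Graphs and Pairings

Let $3\le d_1,\dots,d_n\le\Delta$ have sum $2m$. Give node $u$ a set of $d_u$ half-edges. A *pairing* $M$ is a perfect matching of all half-edges, and it defines a multigraph. We write $Mh$ for the partner of $h$ and also view $M$ as a permutation matrix. Distances between half-edges are distances between their nodes.

A uniform pairing is simple with probability at least $c$. Conditioned on this, it gives a uniform simple graph with the prescribed degrees [11].

If $\rho=O(\log\log n)$, then w.h.p. every ball of radius $\rho$ contains at most one cycle. Indeed, exposing a ball takes $n^{o(1)}$ steps, and each step closes a cycle with probability at most $n^{-1+o(1)}$.

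### C. Random Walk Centrality

For a connected graph, let $P$ be the transition matrix, $\tilde P=(I+P)/2$, and $\pi_u=d_u/2m$. Let $\mathcal L$ be the normalized Laplacian. The RWC $\mathcal H_u$ is the expected hitting time of $u$ from a start drawn from $\pi$. The standard formula [1, Eq. (2)] and the spectral theorem give

$$\mathcal H_u=\frac{(\mathcal L^\dagger)_{uu}}{\pi_u}=\frac m{d_u}\sum_{s\ge0}\big(\tilde P^s(u,u)-\pi_u\big).\tag{1}$$

## III. A Walk Formulation of RWC

### A. Routes

A walker that enters a node through half-edge $h$ selects a half-edge $h'$ of that node with probability $S(h,h')$. It then crosses to $Mh'$. We use two modes.

- In the *ordinary mode*, $h'$ is uniform.
- In the *non-backtracking mode*, used only for regular graphs, $h'$ is uniform subject to $h'\ne h$.

In both modes $S$ is symmetric and doubly stochastic. A walker started at node $u$ selects its first half-edge from the uniform distribution $\sigma_u$ on the half-edges of $u$. Let $Q_\ell(u,v)$ be the probability that it is at $v$ after $\ell$ crossings.

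A *route* from $p$ to $h$ starts at a node $p$, or enters through a half-edge $p$. It ends by selecting the half-edge $h$, without making that last crossing. Its length is its number of crossings, and its weight is its probability. We only consider routes of length at most $T$.

Let $K(p,h)$ be the total weight of routes from $p$ to $h$. Then $\sum_hK(p,h)=T+1$, and $K$ is symmetric on half-edges. Let $f_p(h)$ be the weight of those routes that cross neither the edge of $h$ nor, if $p$ is a half-edge, the edge of $p$. We set $f_p(h)=0$ if these two edges coincide.

### B. Good Pairings

A *segment* from a half-edge $z$ is a random route from $z$ whose length is uniform in $\{0,\dots,T\}$.

A *probe* draws a uniform half-edge $z$ and a segment from $z$, ending at $a$. It then runs a walker for $T+1$ steps, entering through a uniform choice among $z,Mz,a,Ma$. Let $Y(M)$ be the probability that the crossed edges, together with the edges of $z$ and $a$, contain a cycle.

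The volume of a node set is its degree sum. For a small absolute constant $\varepsilon_0<1/16$, call $M$ *good* if:

- it is simple;
- every nonempty node set of volume $D\le m$ has more than $\varepsilon_0D$ outgoing edges;
- $Y(M)\le T^4/n$.

**Lemma III.1.** *A uniform pairing is simple but not good with probability $O(n^{-2})$.*

*Proof.* Let $\mathsf h$ be the binary entropy in natural units. A given set of $2i$ half-edges is paired within itself with probability

$$\binom mi\Big/\binom{2m}{2i}\le\binom mi^{-1}\le\sqrt{8i}\,e^{-m\mathsf h(i/m)}.$$

A set of volume $D\le m$ has at most $D/3$ nodes, and $n\le2m/3$. So there are at most $e^{(2m/3)\mathsf h(D/2m)}$ such sets. If $j\le\varepsilon_0D$ edges leave one of them, then $D-j$ of its half-edges are paired among themselves. By concavity of $\mathsf h$, this occurs for some set with probability at most

$$2\sqrt D\exp\Big(D\,\mathsf h(j/D)-\big(\tfrac13-\tfrac jD\big)\,m\,\mathsf h(D/2m)\Big).$$

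Since $m\,\mathsf h(D/2m)\ge\frac D2\log\frac{2m}D$, this is at most $2\sqrt D(D/2m)^{D/8}$ for small $\varepsilon_0$. The sum over $j$ and $16\le D\le m$ is $O(n^{-2})$. If $D<16$, then $j=0$, and simplicity forces $D\ge12$. The bound is then $2\sqrt D(D/2m)^{D/6}=O(n^{-2})$.

For the last condition, run $T$ independent probes and expose pairs only when needed. A probe contains no cycle if its first node is new and every pair it exposes leads to a new node. Given the earlier probes, this fails with probability at most $CT^3/n$. Hence $\mathbb E\,Y^T\le(CT^3/n)^T$, and $\Pr[Y>T^4/n]\le(C/T)^T$. ∎

We record two facts.

**(F1)** If $M$ is good and $\rho=O(\log\log n)$, only $n^{o(1)}$ nodes lie within distance $4\rho$ of a cycle of length at most $4\rho$. This is because a probe started at such a node finds the cycle with probability at least $\Delta^{-C\rho}$.

**(F2)** A walker entering through $h$ has probability at most $1/2$ of crossing the edge of $h$ before that edge and its own edges contain a cycle. On the universal covering tree, each step moves away from that edge with probability at least $2/3$, so this is the gambler's ruin bound.

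### C. The Formulation

In the ordinary mode, let $N_s$ count the non-lazy steps among the first $s$ steps of the lazy walk. In the non-backtracking mode, let $N_s$ be the distance from its start of the lazy walk on the $d$-regular tree. In both modes,

$$\tilde P^s=\sum_\ell\Pr[N_s=\ell]\,Q_\ell.$$

The process $N_s$ has increments bounded by one and drift at least $1/6$.

Put $\gamma_\ell=\sum_{s<T}\Pr[N_s=\ell]$. For $\ell\ge1$, the same sum over all $s$ is a constant $\gamma$, equal to $2$ in the ordinary mode and $2d/(d-2)$ in the non-backtracking mode. By Azuma's inequality, $\gamma_\ell=\gamma-O(n^{-20})$ for $1\le\ell\le T/12$. For every pairing, define

$$F_u=\frac m{d_u}\sum_{\ell=1}^{T-1}\gamma_\ell Q_\ell(u,u)=m\sum_{\ell=1}^{T-1}\gamma_\ell\,\sigma_u^\top(MS)^{\ell-1}M\sigma_u.\tag{2}$$

**Lemma III.2.** *If $M$ is good, then $cn\le\mathcal H_u\le Cn$ and*

$$\mathcal H_u=F_u+\frac{m\gamma_0}{d_u}-\frac T2+O(n^{-10}).\tag{3}$$

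*Moreover $Q_\ell(u,v)\le Ce^{-c\ell}+C\ell/n$. In particular, the routes of length at least $\ell$ between two given ends have total weight at most*

$$Ce^{-c\ell}+CT^2/n.\tag{4}$$

*Proof.* By Cheeger's inequality [12], the spectral gap is at least $c$. Hence $|\tilde P^s(u,v)-\pi_v|\le Ce^{-cs}$, and the first two claims follow from (1).

The process $N_s$ reaches $\ell$ during $[\ell,12\ell]$ with probability at least $1/2$. So $Q_\ell\le2\sum_{s=\ell}^{12\ell}\tilde P^s$ entrywise. Starting from a half-edge instead of its node increases weights by a factor of at most $3/2$. ∎

The next lemma shows that $f_p$ takes values at every scale.

**Lemma III.3.** *Let $M$ be good and $T^3/n\le t<1$. For a half-edge $p$, let $\kappa_p$ be the probability that the walker from $p$ crosses the edge of $p$ within $T$ steps. For a node $p$, let $\kappa_p=0$. Then*

$$\sum_{h:\ t/T^2\le f_p(h)\le t}f_p(h)\ge1-\kappa_p-C/T.$$

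*Proof.* Let $X$ be the set of nodes that the walker visits more than $t$ times in expectation within $T+1$ steps. It contains the starting node, and $|X|\le(T+2)/t$. By the bound on $Q_T$, the walker leaves $X$ within $T$ steps except with probability $C/T$.

Its first exit uses an edge not crossed before. So the half-edges $h$ leading out of $X$ satisfy $\sum f_p(h)\ge1-\kappa_p-C/T$. Each has $f_p(h)\le t$, because its other endpoint is outside $X$. Those with $f_p(h)<t/T^2$ contribute at most $\Delta|X|t/T^2\le C/T$. ∎

## IV. Switching Chains: Decay of the Characteristic Function

### A. Theoretical Foundation

We first prove an estimate on the discrete cube. It combines Cauchy–Schwarz decoupling with an expansion around a linear phase, a strategy used in [14]–[16].

**Lemma IV.1.** *Let $x_{il}$, for $i\in I$ and levels $1\le l\le11$, be independent fair bits. Suppose*

$$\Phi=\Phi_0+\sum_{i\in I}\beta_i\prod_{l=1}^{11}x_{il}+R,$$

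*where all terms are real, every monomial of $\Phi_0$ misses some level, $\beta\le|\beta_i|\le1$, and $\|R\|_1\le1$. Then $|\mathbb E e^{\mathrm i\Phi}|\le C\exp(-c\beta^2|I|)$.*

*Proof.* Let $x'$ be an independent copy of $x$. One application of Cauchy–Schwarz per level gives

$$|\mathbb Ee^{\mathrm i\Phi}|^{2^{11}}\le\mathbb Ee^{\mathrm i\partial\Phi}.$$

Here $\partial\Phi$ is the alternating sum of $\Phi$ over the $2^{11}$ ways to use $x$ or $x'$ on each level. We have $\partial\Phi_0=0$.

Fix all variables except $y_i=x_{i,11}$. Up to a constant, $\partial\Phi=\sum_i\tilde\beta_iy_i+\tilde R(y)$, where $\tilde\beta_i=\beta_i\prod_{l\le10}(x_{il}-x'_{il})$ and $\|\tilde R\|_1\le2^{11}$. Hence $\|e^{\mathrm i\tilde R}\|_1\le C$.

Since $\cos(\tilde\beta_i/2)\ge1/2$, every $J\subseteq I$ satisfies

$$\Big|\mathbb E\,e^{\mathrm i\sum\tilde\beta_iy_i}\prod_{i\in J}y_i\Big|=2^{-|J|}\prod_{i\notin J}\cos\frac{\tilde\beta_i}2\le\prod_{i\in I}\cos\frac{\tilde\beta_i}2.$$

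The $\tilde\beta_i$ are independent, and $|\tilde\beta_i|=|\beta_i|$ with probability $2^{-10}$. So the last product has mean at most $\exp(-c\beta^2|I|)$. ∎

### B. Construction

Fix a set $U$ of at most four nodes, called *roots*. Given $M$, draw $k$ independent *chains* as follows. The parameters $k$ and $r_0$ are chosen below.

1. Choose a uniform root. Run a route from it whose length is uniform in $\{r_0,\dots,T\}$, and call its end $a_1$.
2. For $l=1,\dots,11$:
   - Draw a uniform half-edge $z_l$ and a fair bit $x_l$, and set $b_l'=Mz_l$.
   - Set $(a_l',b_l)=(Ma_l,z_l)$ if $x_l=0$, and $(a_l',b_l)=(z_l,Ma_l)$ if $x_l=1$.
   - If $l<11$, run a segment from $b_l$ and call its end $a_{l+1}$.

The *ports* $a_l,a_l',b_l,b_l'$ form a *site* of level $l$ and state $x_l$. Its pairs are

$$\text{state }0:\ \{a_l,a_l'\},\{b_l,b_l'\};\qquad\text{state }1:\ \{a_l,b_l\},\{a_l',b_l'\}.$$

The *record* lists all chosen roots, routes and ports, but not the bits. A site is *free* if its ports are distinct, belong to no other site, and lie in no pair crossed by a recorded route. This depends only on the record.

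The probability of a compatible triple (pairing, record, bits) depends only on the record. Changing the state of a free site, together with its two pairs, preserves compatibility.

Define the *cube* to be the record, the states of the non-free sites, and all pairs outside the free sites. Its *corners* are the pairings obtained by choosing states for the free sites. It follows that, **for uniform $M$, the conditional law of $M$ given the cube is uniform on its corners.** We write $\mathbb E_\square$ for the average over corners.

Given a radius $\rho$, call $u$ *isolated in $U$* if no non-backtracking walk of length between $1$ and $3\rho$ leads from $u$ to a node of $U$, including $u$ itself. The $\rho$-ball of $u$ is then a tree.

Call $\theta\in\mathbb R^U$ *admissible* for $M$ in either of two cases.

- **(A1)** $U=\{u,v\}$, $\theta_u=-\theta_v$, and the $\rho$-ball of each root contains at most one cycle.
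- **(A2)** Some root $u$ is isolated in $U$ and has $|\theta_u|\ge\|\theta\|/2$.

**Theorem IV.2.** *Fix $B\ge1$. There are parameters $k,r_0$, a radius $\rho_0=O(\log\log n)$, and a cutoff*

$$\xi_0=\begin{cases}nT^{O(1)}&\text{in the ordinary mode,}\\T^{O(1)}&\text{in the non-backtracking mode,}\end{cases}$$

*with implied constants depending only on $\Delta$ and $B$, such that the following holds. Let $\rho_0\le\rho=O(\log\log n)$. For every good $M$ and every $U$, with probability at least $1-T^{-B}$ over the chains:*

*(a) every admissible $\theta$ with $\xi_0\le\|\theta\|\le n^4$ satisfies*

$$\Big|\mathbb E_\square\exp\Big(\mathrm i\sum_{w\in U}\theta_wF_w\Big)\Big|\le n^{-20};$$

*(b) in every corner, all cycles of length at most $3\rho$, and all non-backtracking walks of length at most $3\rho$ with both ends in $U$, use only pairs of $M$.*

The failure probability $T^{-B}$ is far above $n^{-2}$. It suffices because it holds for *every* good $M$, including those in which two nodes tie.

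### C. Analysis

Set

$$k=T^{200},\qquad\Lambda=k^3T^B,\qquad\delta=\Lambda^{-100}.$$

Choose $r_0=O(\log\log n)$ so that (4) is at most $\Lambda^{-120}$ at $\ell=r_0$. Put $\alpha_0=\Delta^{-r_0-1}$. Choose $\rho_0=O(\log\log n)$ so that (4) is at most $\delta\alpha_0$ at $\ell=\rho_0-r_0-1$. Let $\xi_0=(\delta\alpha_0)^{-11}$, multiplied by $n$ in the ordinary mode.

We first show that the contributions of different roots do not cancel.

**Lemma IV.3.** *Let $M$ be good. There is a list of at most five triples $(u,A,E)$, with $u\in U$ and $A,E$ sets of half-edges, such that every admissible $\theta$ has a triple with the following properties.*

1. *Every $a\in A$ is at distance $r_0$ from $u$. Also $\sum_{a\in A}f_u(a)\ge c$ and $|E|\ge cnT^{-100}$.*
2. *For $a\in A$, $b\in E$ and $w\in U$,*
$$f_u(a)\ge\alpha_0,\quad f_w(a)\le f_u(a),\quad f_w(Ma)\le\delta\alpha_0,\quad f_w(b)\le T^{102}/n.$$
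3. *For $a\in A$ and $b\in E$,*
$$\Big|\sum_w\theta_wf_w(a)f_w(b)\Big|\ge c\|\theta\|f_u(a)\,T^{98}/n.$$

*Proof.* We construct one triple for (A1) and one for each isolated root $u$.

*The set $E$.* Lemma III.3 with $t=T^{100}/n$ gives at least $nT^{-100}/2$ half-edges $b$ with $f_u(b)\ge T^{98}/n$. At most $CnT^{-101}$ half-edges have $f_w(b)>T^{102}/n$ for some root $w$, and we remove them. In case (A1), after possibly exchanging $u$ and $v$, at least half of the rest have $f_u(b)\ge\max\{f_v(b),T^{98}/n\}$. In that case we keep only those.

*The set $A$.* Delete $u$ from its $\rho$-ball. Since $d_u\ge3$ and the ball has at most one cycle, there are two possibilities.

- (i) Some component is a tree, is joined to $u$ by one edge, and contains no root. Call it $\mathcal T$.
- (ii) We are in case (A1), $u$ lies on the cycle, and its only other edge leads to a tree containing $v$. Let $\mathcal T$ be a tree hanging off a cycle neighbor of $u$.

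Let $A$ consist of the half-edges of $\mathcal T$ that lead from distance $r_0$ to distance $r_0+1$ from $u$. With probability at least $c$, the walker from $u$ enters $\mathcal T$ within two steps and drifts to distance $r_0+1$ within $T$ steps. This proves property 1. The geodesic gives $f_u(a)\ge\alpha_0$.

Routes to $a$ or $Ma$ of length below $\rho-r_0-1$ stay in the ball. The other routes weigh at most $\delta\alpha_0$. The edge of $a$ is a bridge of the ball with no root beyond it, so $f_w(Ma)\le\delta\alpha_0$. In case (A2) we also get $f_w(a)\le\delta f_u(a)$ for $w\ne u$. Since $\delta T^4=o(1)$, this completes that case.

In case (A1), it remains to prove $f_v(a)\le(1-c)f_u(a)$. Every route from $v$ to $a$ inside the ball passes through $u$.

*Ordinary mode.* Splitting at the first visit to $u$ gives $f_v(a)\le(p+\delta)f_u(a)$, where $p$ is the probability of hitting $u$ from $v$ within $T$ steps. Construct $\mathcal T$ with the roles of $u$ and $v$ reversed. This shows that the walker from $v$ avoids $u$ for $\rho$ steps with probability at least $c$. By Lemma III.2, a later visit within $T$ steps has probability $o(1)$. So $p\le1-c$.

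*Non-backtracking mode.* A route of length $\ell$ from a node has weight $d^{-1}(d-1)^{-\ell}$.

In situation (ii), a route from $v$ inside the ball is the geodesic to $u$ followed by a route from $u$. These routes weigh at most $f_u(a)/2$.

In situation (i), it is a non-backtracking walk from $v$ to $u$ followed by the geodesic to $a$. It suffices to show that $\sum2^{-\text{length}}\le6/7$ over those walks. If there is no cycle, the sum is at most $1/2$. Otherwise let the cycle have length $g\ge3$.

- If $u$ and $v$ have different nearest points on the cycle, the sum is at most $(\frac12+\frac14)/(1-2^{-g})\le\frac67$.
- If they have the same nearest point, it is at most $\frac12(1+\frac2{2^g-1})\le\frac9{14}$. ∎

*Proof of Theorem IV.2.*

**Step 1: part (b).** Order the sites as they are drawn. By (F1), with probability $1-n^{-1+o(1)}$ every $z_l$ is at distance more than $4\rho$ from each of the following: the roots, its own $a_l$, all ports of earlier sites, and all cycles of length at most $4\rho$.

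Changing a site's state creates the pairs $\{a_l,z_l\}$ and $\{Ma_l,Mz_l\}$. Suppose a walk or cycle as in (b) uses a new pair, and take the latest site at which it does. After a possible reversal, it enters through $z_l$ or $Mz_l$. It then follows $M$ until it ends at a root or reaches another new pair. The distance conditions force it to return to $z_l$ or $Mz_l$. This gives a short cycle of $M$ near $z_l$, a contradiction.

**Step 2: typical positions of the ports.** Call a chain *plain* if all its bits are zero. A plain chain consists of independent *pieces*:

- the first route, with the *inner* ports $a_1,a_1'$;
- ten segments, each with the *outer* ports $b_l,b_l',a_{l+1},a_{l+1}'$;
- a last piece, consisting of the outer ports $b_{11},b_{11}'$.

The edges of a piece are its crossed edges and its port edges. Outer ports are uniformly distributed. Any port of any chain takes each value with probability at most $\Lambda^{-120}$. This holds for $a_1$ by (4), and doubly stochastic steps preserve it.

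With probability at least $1-T^{-B}/2$, the following hold for all plain chains.

- **(E1)** $K(p,h)\le\Lambda/n$ whenever $h$ is outer and $p$ is a root or a port outside the piece of $h$.
- **(E2)** For outer $h$, the edges of its piece and the first $T+1$ steps from $h$ together contain a cycle with probability at most $\Lambda/n$.
- **(E3)** $K(w,h)\le\Lambda^{-110}$ for every root $w$ and every port $h$ of any chain.
- **(E4)** If the chain has root $u$ and its first route does not cross the edge of $a_1$, then $K(p,a_1)+K(p,a_1')\le\Lambda f_u(a_1)$ for all ports $p$ of other chains.
- **(E5)** No port edge of a piece is used by another piece or chain.

Indeed, (E1) and (E3) follow from the row sums of $K$ and Markov's inequality. Item (E2) follows from $Y\le T^4/n$ and Markov's inequality, and (E5) follows from independence. For (E4), the first route ends at $a$ without crossing its edge with probability at most $f_u(a)$. Summing over the violating $a$ gives at most $2(T+1)/\Lambda$. A union bound over $O(k^2)$ events completes the claim.

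**Step 3: choosing chains for a frequency.** Take a triple $(u,A,E)$ from Lemma IV.3 and a power of two $t\in[n^{-1/2},1/2]$. Call a chain *useful* if:

- it is plain, has root $u$, and no piece crosses its own port edges;
- $a_1\in A$ and $b_{11}\in E$;
- $t/T^2\le f_{b_l}(a_{l+1})\le t$ for $1\le l\le10$;
- $K(w,a_{11})+K(w,a_{11}')\le T^3/n$ for all roots $w$.

By (F2), the mean of $\kappa_z$ over uniform $z$ is at most $1/2+4Y$. So Lemma III.3 shows that each segment meets its part of the first and third conditions with probability at least $c/T$. The fourth condition concerns only the last segment and fails with probability $O(T^{-2})$. The first and last pieces succeed with probabilities at least $c/T$ and $cT^{-100}$.

Thus a chain is useful with probability at least $cT^{-111}$. By pigeonhole, each triple has a value $\alpha\ge\alpha_0$, independent of $t$, for which we may also require

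$$\alpha\le f_u(a_1)<2\alpha$$

and keep probability at least $T^{-112}$. By Chernoff's bound, with probability $1-o(1/n)$ there are at least $kT^{-113}$ such chains for every triple and every $t$.

Assume all these events, and fix $\theta$ as in (a). Take its triple, and choose $t$ so that

$$\Xi:=\|\theta\|\alpha t^{10}\in(2^{-10}T^{-114},\,T^{-114}].\tag{5}$$

The range of $\|\theta\|$ gives

$$n^{-1/2}\le t\le\delta\alpha,\qquad\text{and also }t^{10}\le\delta\alpha/n\text{ in the ordinary mode.}\tag{6}$$

Let $I$ be the corresponding set of chains. All their sites are free by (E5), and $\alpha\le\Lambda^{-110}$ by (E3). Fix arbitrary states for all other free sites. It suffices to bound the characteristic function over the states $x_{il}$ with $i\in I$.

**Step 4: weights of routes between the chosen sites.** Let $M^\circ$ be the resulting pairing with the ports of $I$ left unpaired. Let $K^\circ(p,h)$ be the weight of its routes from $p$ to $h$. Here $h$ is a port of $I$, and $p$ is a root or a port of $I$.

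Let $\bar K(p,h)$ be the weight of the routes of $M$ that cross no port edge of the piece of $h$. The routes counted by $K^\circ$ and $\bar K$ agree, except for those that cross some other pair of ports. Split these exceptional routes at their first and last such crossing. In either pairing, their weight is at most

$$\mathrm{err}(p,h)=T\sum_{p'}K(p,p')\sum_{p''}K(p'',h),$$

where $p',p''$ range over the at most $44k$ ports outside the piece of $h$. By (E1), (E3) and (E4), $\mathrm{err}(p,h)$ is bounded as follows.

| | $h$ outer | $h$ inner |
|---|---|---|
| $p$ a root | $\delta/n$ | $\delta\alpha$ |
| $p$ a port | $\Lambda^2/2n$ | $\delta/2$ |

Call a route of $M^\circ$ *stray* if one of its ends is an outer port, with two exceptions. Routes between $b_l$ and $a_{l+1}$ in one chain are not stray. In the ordinary mode, routes from a port to itself are not stray.

Stray routes between two given ends weigh at most $\Lambda^2/n$. If the ends are not in one piece, this follows from (E1) and the table. If they are, a route counted by $\bar K$ forms a cycle with the edges of the piece, so (E2) applies. To see the cycle, suppose the union were a tree. Deleting its port edges would separate all the ports except $b_l$ and $a_{l+1}$. A tree also has no non-backtracking route from a port to itself.

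The same comparison, with (F2), (E4) and usefulness, gives the following bounds.

- $K^\circ(b_l,a_{l+1})\le2t$, and $K^\circ(h,h)\le2/3$ for outer $h$.
- $K^\circ(p,h)\le\delta$ for inner ports of different chains.
- For every root $w$,

$$\begin{aligned}|K^\circ(w,a_1)-f_w(a_1)|&\le\delta\alpha,&K^\circ(w,a_1')&\le2\delta\alpha,\\|K^\circ(w,b_{11})-f_w(b_{11})|&\le1/n,&K^\circ(w,a_{11})+K^\circ(w,a_{11}')&\le2T^3/n.\end{aligned}\tag{7}$$

**Step 5: the remainder.** Expand $\Phi=\sum_w\theta_wF_w$ into closed walks using (2). Cut each walk at its crossings of the sites of $I$. The parts are routes of $M^\circ$, the last one being a reversed route from the root.

A *visit* is a maximal run of crossings of one site, together with the routes between them. It contributes a factor $x_{il}$ or $1-x_{il}$. For a given entry port and state, the visits have total weight at most $T$, because the walk is substochastic.

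The remaining routes are *links*, and the sequence of visited sites is the *itinerary*. By Step 4, the links between two given places have the following total weights.

| Link | Weight at most |
|---|---|
| root link: a root and a site of level 1 | $C\alpha$ |
| segment link: consecutive sites of one chain | $Ct$ |
| link between two sites of level 1 | $C\delta$ |
| long link: any other | $C\Lambda^2/n$ |

Each of these is at most $C\delta$. Itineraries that miss a level contribute to $\Phi_0$ in Lemma IV.1. Call an itinerary *principal* if it visits the eleven sites of one chain once each, in increasing or decreasing order.

Consider any other itinerary that meets all levels. Regard the root as level 0, and let $g$ be the number of long links. We find at most 20 links whose weights have product $O(\Theta)$, where $\Theta=\delta\alpha t^{10}\Lambda^2/n$.

- *Case $g\ge2$.* Deleting the long links leaves at most $g$ connected parts, which cover twelve levels. So there are at least $11-g$ segment links. Suitable eleven links have product $O(t^9\Lambda^4/n^2)=O(\Theta)$.
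- *Case $g=1$.* There is a root link and there are at least ten segment links. If there were no further link, the itinerary would be principal. A further link supplies the factor $\delta$.
- *Case $g=0$, ordinary mode.* There are at least 20 segment links, and $t^{20}\le\Theta$ by (6).
- *Case $g=0$, non-backtracking mode.* Again there are at least 20 segment links. A crossing at level 11 uses a port other than $a_{11}$, and the route attached to that port is stray. It either lies inside a visit or is one of the segment links. Counting its weight gives $O(t^{19}\Lambda^2/n)=O(\Theta)$, at the cost of a factor $T$ for its position.

There are at most $(11k)^\nu$ itineraries with $\nu$ visits. Therefore these walks sum to a polynomial $R$ with

$$\|R\|_1\le C\|\theta\|m\Theta\sum_{\nu\ge1}(CTk)^{\nu+1}\delta^{\max(\nu-19,0)}\le C\,\Xi\,\delta\Lambda^{22}\le1.$$

**Step 6: the principal coefficients.** The principal itineraries of chain $i$ contribute $\beta_i\prod_lx_{il}$ plus monomials that miss a level. The coefficient $\beta_i$ is a signed sum over their walks. The two directions contribute equally, so consider the increasing one.

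We discard four classes of walks in turn. By the bounds of Steps 4 and 5, each class contributes $O(\Xi T^{15})$ in absolute value.

1. The first link ends at a port other than $a_1$, or some route between the first and last crossings is stray.
2. The last link starts at $a_{11}$ or $a_{11}'$. Here we use the last bound in (7).

A remaining walk enters each site at $a_l$ and leaves it from $b_l$. It uses every site in state 1, since in state 0 only a stray route could take it from $\{a_l,a_l'\}$ to $\{b_l,b_l'\}$. Its factor is thus exactly $\prod_lx_{il}$.

3. Some visit has more than $\log^{1/3}n$ crossings. Every second route within a visit goes from an outer port to itself. So this class gains a factor $O((2/3)^{(\log^{1/3}n)/2})$, which is smaller than every power of $1/T$.
4. Some route is longer than $\log^{3/2}n$. By (4), such routes from $p$ to $h$ weigh at most $CT^2/n+\mathrm{err}(p,h)$.

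The surviving walks have length $O(\log^{11/6}n)\le T/12$, so $\gamma_\ell=\gamma-O(n^{-20})$. Their sum factors into the first link, the middle part and the last link.

The total weight $W_i$ of the middle parts does not depend on the root. It satisfies

$$(t/2T^2)^{10}\le W_i\le(CT)^{11}t^{10},$$

where the lower bound counts the walks that cross each site once. By (7) and the bound in class 4,

$$\beta_i=2m\gamma W_i\sum_w\theta_wf_w(a_1)f_w(b_{11})+O(\Xi T^{15}).$$

Lemma IV.3 now gives $c\,\Xi T^{78}\le|\beta_i|\le C\,\Xi T^{113}$. By (5), $T^{-37}\le|\beta_i|\le1$. Since $|I|\ge T^{87}$, Lemma IV.1 bounds the characteristic function by $Ce^{-cT^{13}}\le n^{-20}$. This holds for all states of the other free sites, which proves (a). ∎

## V. Discriminating Power of RWC

### A. Separation

Fix a smooth even function $\psi\ge0$ with integral one, supported in $[-2,2]$ and positive on $[-1,1]$. Put $\psi_\eta(y)=\eta^{-1}\psi(y/\eta)$.

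For a pair of nodes $e=\{u,v\}$ with $u<v$, let $D_e=F_u-F_v$. We use four events.

- $\mathcal M$: the pairing is good.
- $\mathcal A_e$: the $\rho$-ball of each node of $e$ contains at most one cycle.
- $\mathcal N_e$: both nodes of $e$ are isolated in $e$. This implies $\mathcal A_e$.
- $\mathcal N_{e,e'}$: both $\mathcal N_e$ and $\mathcal N_{e'}$ hold, and each of $e\setminus e'$ and $e'\setminus e$ contains a node isolated in $e\cup e'$.

**Lemma V.1.** *Let $\xi_1$ be the cutoff of Theorem IV.2 for $B=1$, and let $\rho$ be any radius allowed there. For $\eta,\eta'\in[n^{-7/2},1]$ and $y\in\mathbb R$,*

$$\mathbb E\big[\mathbf 1_{\mathcal M\cap\mathcal A_e}\,\psi_\eta(D_e-y)\big]\le C\xi_1,\tag{8}$$

$$\mathbb E\big[\mathbf 1_{\mathcal M\cap\mathcal N_{e,e'}}\,\psi_\eta(D_e)\psi_{\eta'}(D_{e'})\big]\le C\xi_1^2.\tag{9}$$

*Proof.* Take $U=e$. Let $\mathcal C$ be the event that $|\mathbb E_\square e^{\mathrm i\xi D_e}|\le n^{-20}$ whenever $\xi_1\le|\xi|\le n^4/2$. This event depends only on the cube. On it, Fourier inversion and the rapid decay of $\hat\psi$ give $\mathbb E_\square\psi_\eta(D_e-y)\le C\xi_1$.

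By (A1), $\Pr[\mathcal C\mid M]\ge1/2$ for every $M\in\mathcal M\cap\mathcal A_e$. So the left side of (8) is at most

$$2\,\mathbb E[\mathbf 1_{\mathcal C}\,\psi_\eta(D_e-y)]=2\,\mathbb E[\mathbf 1_{\mathcal C}\,\mathbb E_\square\psi_\eta(D_e-y)]\le C\xi_1.$$

For (9), take $U=e\cup e'$ and write $\xi D_e+\xi'D_{e'}=\sum_w\theta_wF_w$. On $\mathcal N_{e,e'}$, some isolated root has a coefficient of size $\max(|\xi|,|\xi'|)\ge\|\theta\|/2$. Thus (A2) holds, and the same argument applies in two dimensions. ∎

**Theorem V.2.** *For every $\Delta\ge3$ there is $C$ with the following property. Let $3\le d_1,\dots,d_n\le\Delta$ have even sum. W.h.p., a uniformly random simple graph with these degrees is connected and satisfies*

$$\min_{u\ne v}|\mathcal H_u-\mathcal H_v|\ge n^{-3}\log^{-C}n.$$

*Proof.* Equations (3) and (8) give, for each pair $e=\{u,v\}$,

$$\Pr\big[\mathcal M\cap\mathcal A_e,\ |\mathcal H_u-\mathcal H_v|\le\eta/2\big]\le C\xi_1\eta.\tag{10}$$

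Use the ordinary mode, take $\eta=1/(n^2\xi_1T)$, and sum over pairs. The total is $O(1/T)$. Conditioning on simplicity costs a constant factor. After this conditioning, $\mathcal M$ and all the $\mathcal A_e$ hold w.h.p. ∎

### B. The Sharp Scale for Regular Graphs

**Theorem V.3.** *For every $d\ge3$ there is $C$ such that, for $dn$ even, a uniformly random simple $d$-regular graph on $n$ nodes w.h.p. satisfies:*

*(a) all but $o(n)$ nodes have $|\mathcal H_u-\frac{d-1}{d-2}n|\le\log^Cn$;*

*(b) all but $o(n^2)$ pairs have $|\mathcal H_u-\mathcal H_v|\ge\log^{-C}n$;*

*(c) $n^{-2}\log^{-C}n\le\min_{u\ne v}|\mathcal H_u-\mathcal H_v|\le n^{-2}\log^Cn$.*

*Proof.* Use the non-backtracking mode. A closed non-backtracking walk contains a cycle. So for $1\le\ell<T$, the average of $Q_\ell(u,u)$ over $u$ is at most $4Y$. On $\mathcal M$, the average of $F_u$ is therefore at most $CT^5$, and all but $Cn/T$ nodes have $0\le F_u\le T^6$. Also $\gamma_0=2\frac{d-1}{d-2}-O(n^{-20})$. Now (3) proves (a).

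Equation (10) with $\eta=1/(\xi_1T)$ and Markov's inequality prove (b). Taking $\eta=1/(n^2\xi_1T)$ instead gives the lower bound in (c).

For the upper bound, we compare the numbers of close pairs at a fine scale $\eta$ and a coarse scale $\eta_0$. Choose a constant $B$ with $T^{-B}\xi_1^2\le T^{-14}$. Let $\xi_2$ be its cutoff, and choose a radius $\rho$ allowed for both $B$ and $1$. Put

$$\eta_0=T^{-7}\xi_2^{-2},\qquad\eta=n^{-2}T^{14}(\eta_0^{-1}+d^{6\rho}\xi_1),$$

so that $\eta=n^{-2}T^{O(1)}$. Define

$$\phi=\psi_{\eta_0}-\psi_\eta,\qquad Z=\sum_e\mathbf 1_{\mathcal N_e}\,\phi(D_e).$$

Suppose $M$ is good and no pair has $|D_e|\le2\eta$. Divide $[0,T^6]$ into intervals of length $\eta_0$. By Cauchy–Schwarz, at least $cn^2\eta_0/T^6$ pairs have $|D_e|\le\eta_0$. By (F1), only $n^{1+o(1)}$ pairs violate $\mathcal N_e$. Hence $Z\ge cn^2/T^6$. By Markov's inequality and (3), it now suffices to prove

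$$\mathbb E[\mathbf 1_{\mathcal M}Z^2]\le Cn^4T^{-14}.\tag{11}$$

Expand the square. First consider the terms in which $\mathcal N_e$ and $\mathcal N_{e'}$ hold but $\mathcal N_{e,e'}$ fails. Then both nodes of one pair lie within distance $3\rho$ of the other pair. Given the other pair, there are at most $Cd^{6\rho}$ choices. By $|\phi|\le C/\eta$ and (8), these terms contribute at most

$$Cn^2d^{6\rho}\xi_1/\eta\le Cn^4T^{-14}.$$

For the remaining terms, fix $e,e'$ and write $\mathcal N=\mathcal N_{e,e'}$ and $X=\phi(D_e)\phi(D_{e'})$. Draw a cube with $U=e\cup e'$ and parameter $B$. Let $\mathcal C$ be the event that:

- all corners are simple and lie in $\mathcal N$;
- $|\mathbb E_\square e^{\mathrm i(\xi D_e+\xi'D_{e'})}|\le n^{-20}$ whenever $\xi_2\le\max(|\xi|,|\xi'|)\le n^4/2$.

Simplicity and $\mathcal N$ only forbid short cycles and short walks between roots. So the two parts of Theorem IV.2 give $\Pr[\mathcal C\mid M]\ge1-T^{-B}$ on $\mathcal M\cap\mathcal N$. Since $\mathcal C\subseteq\mathcal N$,

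$$\mathbb E[\mathbf 1_{\mathcal M\cap\mathcal N}X]=\mathbb E[\mathbf 1_{\mathcal C}X]+\mathbb E[\mathbf 1_{(\mathcal M\cap\mathcal N)\setminus\mathcal C}X]+\mathbb E[-\mathbf 1_{\mathcal C\setminus\mathcal M}X].$$

We bound the three terms from above.

- Since $|\hat\phi(\xi)|\le C\eta_0|\xi|$, Fourier inversion on each cube bounds the first by $C(\eta_0\xi_2^2)^2+O(1/n)$.
- By (9), the second is at most $CT^{-B}\xi_1^2$.
- We have $-X\le C/(\eta\eta_0)$ pointwise. On $\mathcal C\setminus\mathcal M$ the pairing is simple but not good. By Lemma III.1, the third is at most $Cn^{-2}/(\eta\eta_0)$.

Each bound is at most $CT^{-14}$. Summing over $e,e'$ proves (11). ∎

### C. Consequences

An *$\epsilon$-estimate* is a vector $\tilde{\mathcal H}$ with $|\tilde{\mathcal H}_u-\mathcal H_u|\le\epsilon\mathcal H_u$ for all $u$. Its Kendall correlation with $\mathcal H$ is the fraction of concordant pairs minus the fraction of discordant pairs.

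**Corollary V.4.** *For fixed $d\ge3$ there is $C$ such that a random $d$-regular graph w.h.p. satisfies:*

*(a) Every $n^{-3}\log^{-C}n$-estimate orders all nodes correctly, while some $n^{-3}\log^Cn$-estimate does not.*

*(b) Every $n^{-1}\log^{-C}n$-estimate has Kendall correlation $1-o(1)$, while some $n^{-1}\log^Cn$-estimate has correlation $-1+o(1)$.*

*Proof.* Combine Theorem V.3 with $\mathcal H_u=\Theta(n)$. For the negative statement in (a), exchange the two closest values. For (b), reflect the values covered by Theorem V.3(a) about $\frac{d-1}{d-2}n$. ∎

Thus, on these graphs, a relative error guarantee with constant $\epsilon$ certifies nothing about the ranking.

**Corollary V.5.** *In the setting of Theorem V.2, w.h.p. no two nodes of equal degree have the same return probabilities $P^\ell(u,u)$ for all $\ell\le C\log n$. In a random $d$-regular graph with fixed $d\ge3$ and adjacency matrix $\mathbf A$, w.h.p. the subgraph centralities $(e^{\mathbf A})_{uu}$ are pairwise distinct.*

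*Proof.* For large $C$, equal degrees and equal return probabilities would give $|\mathcal H_u-\mathcal H_v|\le n^{-4}$, by (1) and the spectral gap. This contradicts Theorem V.2.

For the second claim we use the argument of Ballini and Deniskin [7]. Write $(e^{\mathbf A})_{uu}=\sum_\lambda e^\lambda(E_\lambda)_{uu}$, where the spectral projections $E_\lambda$ have algebraic entries. By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. A tie therefore forces $(E_\lambda)_{uu}=(E_\lambda)_{vv}$ for every $\lambda$. In a regular graph this gives $\mathcal H_u=\mathcal H_v$. ∎

## VI. Related Work

RWC was introduced by Noh and Rieger [2], and fast approximations are given in [1], [3]. The discriminating power of centrality measures has been studied through experiments, small graphs and algebraic conditions such as walk-regularity [4]–[7]. The consequences of equal early return probabilities are examined in [8]. We know of no earlier proof that RWC separates all nodes of a random regular graph of fixed degree.

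The closest classical result is due to Bollobás [9]. He showed that the nodes of almost every regular graph of fixed degree at least three are distinguished by their distance sequences, which list the number of nodes at each distance. McKay and Wormald [10] proved that a wide class of random graphs with specified degrees have no nontrivial automorphisms. Our result shows that one standard centrality value already identifies each node, and it gives the resolution needed to read that value.

Switchings are a standard tool for graphs with given degrees [11]. Bauerschmidt, Huang and Yau [13] resample the boundary of a neighborhood by switchings to prove concentration of the Green's function. We use a related resampling to prove anti-concentration. The decoupling in Lemma IV.1 follows Costello, Tao and Vu [14]. It is closest to the characteristic function estimates of Berkowitz [15] and of Sah and Sawhney [16] for subgraph counts. The new ingredient is the chain of switchings, whose top coefficient can be placed at a prescribed polynomial scale.

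## VII. Conclusion

We proved that random walk centrality separates all nodes of almost every graph with a prescribed bounded degree sequence of minimum degree at least three. For random regular graphs of fixed degree, we determined the smallest gap and the accuracy needed for ranking, up to polylogarithmic factors.

We do not claim that the exponent $3$ in Theorem V.2 is sharp for irregular sequences. The proof also does not cover unbounded degrees, and hence does not cover scale-free networks. These cases, and the limiting law of the smallest gap in the regular case, remain open.
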